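# The Energy Cost of Fixing the Actuator Schedule in Sparse Output Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every output of a discrete-time linear system can be reached using $s$ of its $m$ actuators at each step, then a single actuator schedule already reaches every output. We determine how much energy can be lost by using one schedule instead of choosing a schedule for each target. Energy is measured from rest, in the worst case over unit targets. Let $n$ be the number of outputs, let $s<m$, and put $\beta=\binom ms^{1/s}$. For every system and every horizon at which all outputs are reachable, the best single schedule loses at most a factor $8n\beta^{2n+1}$, and a library of $O(n^3\beta^{n+1})$ schedules loses at most $2\beta$. For fixed $m,s$ and large $n$, we construct systems showing that the first bound and the library size are optimal up to polynomial factors in $n$. The transition is abrupt: for each $\varepsilon>0$, the best library of $\beta^n/\mathrm{poly}(n)$ schedules can still lose $\beta^{(2-\varepsilon)n}$. An exponential loss can occur even when the fixed schedule uses all but one actuator at every step and the target-dependent input uses only one.

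## I. Introduction

A sparse control input involves two decisions: which actuators to use at each time, and what values to send to them. Joseph [1] studied output controllability with such inputs. Her analysis begins with the observation that the first decision need not depend on the target. Each schedule reaches a subspace of outputs, and finitely many proper subspaces cannot cover a real vector space.

This argument says nothing about the size of the inputs. We ask for its quantitative form: *if every target can be reached cheaply with some sparse input, how cheaply can one schedule reach them all?*

### A. Practical Context and Examples

*1) Communication over a network:* A controller that chooses the supports after seeing the target must transmit them along with the values. If the controller and plant agree in advance on a library of $L$ schedules, the supports cost $\log_2L$ bits. One would like to know how many bits keep the energy near its optimum.

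*2) Advance planning:* In the election example of [1], a candidate visits a few voters each day. The itinerary may have to be booked before the required change of opinion is known, leaving only the effort at each visit to be adjusted. Our question concerns the extra effort caused by booking early.

### B. Related Literature

*1) Sparse controllability:* Conditions for state and output controllability with sparse inputs are given in [2] and [1], respectively. They are rank conditions and do not measure energy.

*2) Actuator scheduling:* The algorithms in [3]–[5] select one schedule and evaluate it by a function of its Gramian. The survey [6] covers both scheduling and the direct design of sparse inputs. We are not aware of earlier sharp bounds on the gap between the optimal energies of these two formulations.

*3) Switched systems:* The closest earlier work concerns autonomous switched systems. Stanford and Urbano [7] showed that switching chosen for each initial state can stabilize a system that no single switching sequence stabilizes. Dettmann, Jungers and Mason [8] and Dettmann and Zhang [9] limit this advantage by covering the sphere and counting switching sequences. In our setting, such counting gives a bound that is exponential in the horizon (Section III-D).

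*4) Techniques:* We use determinant identities familiar from volume sampling [10] and a random sumset argument in the style of Erdős and Rényi [11]. The expander argument in Appendix D is inspired by list recovery of expander codes [12].

### C. Our Contributions

Section II defines the energy of a library of schedules. Theorem 1 gives upper bounds that depend on neither the horizon, the state dimension, nor the system matrices. Theorem 2 shows that, for fixed $s<m$ and large $n$, the single-schedule bound and the library size are sharp up to polynomial factors. It also shows that slightly smaller libraries can be almost as costly as one schedule. Theorem 3 shows that giving the fixed schedule more actuators, short of all of them, need not remove the exponential loss.

*Notation:* We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The submatrix of $M$ with columns indexed by $S$ is $M_S$. The pseudo-inverse and adjugate of $G$ are $G^\dagger$ and $\operatorname{adj}G$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

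## II. Energy of a Library of Schedules

Consider the system
$$x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k,\tag{1}$$
with $x_k\in\mathbb R^N$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^n$. Fix a horizon $K$ and take $x_0=0$; a nonzero initial state only shifts the target by $CA^Kx_0$. Then
$$y_K=\sum_{k=1}^KM_ku_k,\qquad M_k=CA^{K-k}B.\tag{2}$$

A *schedule* of order $s$ is a sequence $\mathcal S=(S_1,\dots,S_K)$ of $s$-element subsets of $[m]$. Let $e_{\mathcal S}(y)$ be the least energy $\sum_k\|u_k\|^2$ of an input with $y_K=y$ and each $u_k$ supported on $S_k$. Define the Gramian
$$G_{\mathcal S}=\sum_{k=1}^K(M_k)_{S_k}(M_k)_{S_k}^{\mathsf T}.$$
Then $e_{\mathcal S}(y)=y^{\mathsf T}G_{\mathcal S}^\dagger y$ if $y$ lies in the column space of $G_{\mathcal S}$, and $e_{\mathcal S}(y)=\infty$ otherwise.

A *library* $\mathcal L$ is a nonempty set of schedules of order $s$. For $L\ge1$, define
$$E_s(L)=\min_{|\mathcal L|\le L}\ \sup_{\|y\|=1}\ \min_{\mathcal S\in\mathcal L}e_{\mathcal S}(y).\tag{3}$$
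Thus $E_s(1)=\min_{\mathcal S}1/\lambda_{\min}(G_{\mathcal S})$ is the usual worst-case scheduling objective. At the other extreme, $E_s(\infty)$ is the worst-case energy when all $s$-sparse inputs are allowed. The observation from [1] says that $E_s(1)$ is finite if and only if $E_s(\infty)$ is.

Throughout, $1\le s<m$ and
$$\beta=\binom ms^{1/s},\qquad\text{so that}\quad \frac ms\le\beta\le\frac{\mathrm em}{s}.$$

## III. Upper and Lower Bounds

The first result applies to every system.

**Theorem 1.** *Consider the system (1) and a horizon for which $E_s(\infty)<\infty$. Then*
$$E_s(1)\le 8n\beta^{2n+1}E_s(\infty).\tag{4}$$
*Moreover, there is an absolute constant $c_0$ such that*
$$E_s(L)\le2\beta E_s(\infty)\quad\text{whenever }L\ge c_0n^3\beta^{n+1}.\tag{5}$$

*Proof.* See Appendix A. ∎

Neither the exponential rate in (4) nor that in (5) can be reduced.

**Theorem 2.** *Fix $1\le s<m$ and $\varepsilon>0$. There is a constant $c$ such that, for all sufficiently large $n$, each of the following holds for some system with $m$ inputs, $n$ outputs and nilpotent $A$, at every horizon $K\ge N$:*

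*(i) $E_s(\infty)\le2$ and $E_s(1)\ge\beta^{2n}/n^c$;*

*(ii) $E_s(\infty)\le2$ and $E_s(\beta^n/n^c)\ge\beta^{(2-\varepsilon)n}$.*

*Proof.* See Appendices B and C. ∎

The next result compares the smallest sparsity level with the largest nontrivial one.

**Theorem 3.** *Fix $m\ge2$. There is $\gamma>0$ such that, for all sufficiently large $n$, some system with $m$ inputs, $n$ outputs and nilpotent $A$ satisfies*
$$E_1(\infty)\le2\quad\text{and}\quad E_{m-1}(2^{\gamma n})\ge2^{\gamma n}$$
*at every horizon $K\ge N$.*

*Proof.* See Appendix D. ∎

### A. Geometric Intuition

*1) Upper bounds:* The outputs reached by a schedule within a given energy budget form an ellipsoid. For the budget $E_s(\infty)$, these ellipsoids cover the unit ball. Their number grows with $K$. However, once the budget is multiplied by $2\beta$, every unit target lies in at least a fraction $\beta^{-n}/2$ of them. Hence some ellipsoid cannot be too thin, and a random sample of roughly $\beta^n$ of them still covers the ball.

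*2) Lower bounds:* The supports of an input can encode the digits of a number. An input chosen for the target uses these digits to aim very precisely, and a weak actuator corrects the small remaining error. With a fixed schedule, the weak actuator must do all the work in some direction.

The systems that prove Theorems 2 and 3 have large entries. An exponential gap also occurs with small entries and full state control, as the following example shows. Its lower bound uses a determinant, as in [7].

**Example 1.** Let $n=N=K\ge3$, $C=I$ and $s=1$. Let $A$ be the shift matrix with ones just below the diagonal. Let $B$ have the 33 columns
$$(1,a,2,0,\dots,0)^{\mathsf T},\qquad a\in\{-8,-7.5,\dots,7.5,8\}.$$
We claim that
$$E_1(\infty)\le4\quad\text{and}\quad E_1(1)\ge2^{N-2}.$$
Let $w_i$ and $a_i$ be the amplitude and the actuator used at time $N+1-i$, and put $w_0=0$. Reaching a target $y$ with entries $y_i$ means
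$$w_1=y_1,\qquad w_{i+1}=q_i-a_iw_i,\quad\text{where }q_i=y_{i+1}-2w_{i-1}.$$

For the first claim, assume inductively that $|w_{i-1}|\le4|w_i|$. Then $|q_i|\le|y_{i+1}|+8|w_i|$. If $|q_i|<8|w_i|$, choose $a_i$ at a distance between $1/4$ and $1/2$ from $q_i/w_i$. Otherwise, choose $a_i=\pm7.5$ so that $|w_{i+1}|=|q_i|-7.5|w_i|$. In both cases,
$$|w_i|/4\le|w_{i+1}|\le|w_i|/2+|y_{i+1}|.$$
The induction therefore continues, and $\|w\|\le\|w\|/2+\|y\|$.

For the second claim, fix the $a_i$. Let $w$ and $w'$ reach the first and second standard basis vectors. The determinant $w_iw'_{i+1}-w_{i+1}w'_i$ equals $1$ at $i=1$ and doubles at each step. Hence $\|w\|\,\|w'\|\ge2^{N-2}$.

### B. A Threshold for Support Information

Let $\Gamma_n(L)$ be the supremum of $E_s(L)/E_s(\infty)$ over all systems with $m$ inputs and $n$ outputs, and all horizons with $E_s(\infty)<\infty$.

**Corollary 1.** *For fixed $1\le s<m$,*
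$$\lim_{n\to\infty}\frac1n\log_\beta\Gamma_n(\beta^{\rho n})=\begin{cases}2,&0\le\rho<1,\\0,&\rho>1.\end{cases}$$

*Proof.* The function $E_s(L)$ is nonincreasing in $L$. For $\rho<1$, combine (4) with Theorem 2(ii) and let $\varepsilon\to0$. For $\rho>1$, use (5). ∎

The critical amount of support information is thus $\frac ns\log_2\binom ms$ bits. With $O(\log n)$ more bits, every system can be steered within a constant factor of the optimal energy. With $O(\log n)$ fewer bits, some systems lose almost as much, on the exponential scale, as with no bits at all.

### C. Additional Insights

*1) Average energy:* The single-schedule exponent is the same for the energy averaged over unit targets, which equals $\operatorname{tr}(G_{\mathcal S}^{-1})/n$. Let $\bar E$ be the average of $\min_{\mathcal S}e_{\mathcal S}(y)$. Appendix A shows that
$$E_s(1)\le64n\beta^{2n+1}\bar E.\tag{6}$$
Conversely, every schedule has average energy at least $E_s(1)/n$, so Theorem 2(i) gives a matching lower bound.

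*2) Symmetric state matrices:* At a given horizon, the energies depend only on $M_1,\dots,M_K$. Any such matrices can be realized with $A=\operatorname{diag}(\lambda_1I,\dots,\lambda_KI)$ and $B=[I\ \cdots\ I]^{\mathsf T}$, where the $\lambda_j\in(0,1)$ are distinct. The matrix $C$ is found from a Vandermonde system. Hence the gaps in Theorems 2 and 3 also occur at a prescribed, sufficiently long horizon with $A$ symmetric, stable and invertible.

### D. Comparison with Existing Results

*1) Rank conditions:* The sparsity bounds in [1] use the numbers $R_i=\operatorname{rank}(CA^iW)-\operatorname{rank}(CA^{i+1}W)$, where $W$ is the controllability matrix. In Example 1, $R_i=1$ for all $i<N$, and every schedule of order one reaches every output. The rank conditions give no sign of the exponential gap.

*2) Covering arguments:* Bang's plank theorem [13] says that slabs covering the unit ball have total width at least 2. Enclosing each of the $\binom ms^K$ ellipsoids in its thinnest slab gives
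$$E_s(1)\le\beta^{2sK}E_s(\infty).$$
This is the analogue of the counting bounds in [8], [9]. Output controllability forces $sK\ge n$, and $sK$ can be arbitrarily larger than $n$. Theorem 1 replaces $sK$ by $n$, at the price of the factor $8n\beta$.

### E. Design of Libraries

The library in (5) can be drawn without knowing the system. For any given system, $\lfloor L\rfloor$ independent uniformly random schedules satisfy the bound with probability at least $1/2$. This is a statement about communication: we do not give an efficient method for finding the best member of the library.

## IV. Conclusion

Fixing the schedule preserves output sparse controllability, but for fixed $s<m$ it multiplies the worst-case energy by as much as $\binom ms^{2n/s}$, up to polynomial factors in $n$. About $\binom ms^{n/s}$ schedules always reduce this loss to a constant, and slightly fewer can fail almost completely. It remains open to find the sharp exponent when the entries of the system are bounded, and the best exponent in Theorem 3.

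## Appendix A: Proof of Theorem 1

The main step is that a random schedule serves any given target with a probability bounded below independently of $K$.

**Lemma 1.** *Let $y\ne0$ and $e_{\mathcal S^0}(y)<\infty$. If $\mathcal S$ is a uniformly random schedule of order $s$, then*
$$\Pr\{e_{\mathcal S}(y)\le2\beta e_{\mathcal S^0}(y)\}\ge\beta^{-n}/2.$$

*Proof.* View schedules as sets of time–actuator pairs, and put $q=1/\beta$. We first construct a random set $\mathcal T\subseteq\mathcal S\cap\mathcal S^0$ that contains each element of $\mathcal S^0$ independently with probability $q$.

Since $q^s=1/\binom ms$, we have, for $0\le j\le s$,
$$\frac{\Pr\{|S_k\cap S_k^0|=s-j\}}{\Pr\{\operatorname{Bin}(s,q)=s-j\}}=\binom{m-s}{j}\Big(\frac q{1-q}\Big)^j .$$
The right side is unimodal in $j$ and equals 1 at $j=0$. It is therefore at least 1 on an initial interval and less than 1 afterwards. So $|S_k\cap S_k^0|$ stochastically dominates $\operatorname{Bin}(s,q)$, a comparison of the kind studied in [14].

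Couple these two sizes so that the binomial one is never larger, and take a uniformly random subset of $S_k\cap S_k^0$ of the binomial size. By symmetry, this subset is uniform in $S_k^0$ given its size. Doing this independently for each $k$ produces $\mathcal T$. Defining $e_{\mathcal T}$ as for schedules, we have $e_{\mathcal S}(y)\le e_{\mathcal T}(y)$.

Let $a_i$, $i\in\mathcal S^0$, be the columns selected by $\mathcal S^0$. They span a space of dimension $r\le n$ that contains $y$. A change of coordinates in this space preserves energies. So we may assume that $\sum_ia_ia_i^{\mathsf T}=I_r$ and $e_{\mathcal S^0}(y)=\|y\|^2$.

Put $G=\sum_{i\in\mathcal T}a_ia_i^{\mathsf T}$, so that $0\le\det G\le1$. By the Cauchy–Binet formula, each $j\times j$ minor of $G$ is a homogeneous multilinear polynomial of degree $j$ in the indicators of $\mathcal T$. Hence
$$\mathbb E\det G=q^r,\qquad \mathbb E\,[y^{\mathsf T}(\operatorname{adj}G)y]=q^{r-1}\|y\|^2.$$
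On the event $e_{\mathcal T}(y)>2\|y\|^2/q$, we have
$$\det G\le\frac{q\,y^{\mathsf T}(\operatorname{adj}G)y}{2\|y\|^2}.$$
For invertible $G$, this follows from $y^{\mathsf T}(\operatorname{adj}G)y=e_{\mathcal T}(y)\det G$. For singular $G$, it holds because $\operatorname{adj}G$ is positive semidefinite.

This event thus contributes at most $q^r/2$ to $\mathbb E\det G$. As $\det G\le1$, its complement has probability at least $q^r/2\ge\beta^{-n}/2$. ∎

We also use a standard estimate. If $y$ is uniform on the unit sphere of $\mathbb R^n$ and $\|z\|=1$, then
$$\Pr\{|z^{\mathsf T}y|\le t\}\le t\sqrt n.\tag{7}$$
This is immediate for $n\le2$. For $n\ge3$, the density of $z^{\mathsf T}y$ is at most $\sqrt{n/2\pi}$.

### A. One Schedule

Write $E=E_s(\infty)$. Averaging Lemma 1 over unit targets, we find a schedule $\mathcal S$ such that $e_{\mathcal S}(y)\le2\beta E$ on at least a fraction $\beta^{-n}/2$ of the sphere.

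Let $z$ be a unit eigenvector for $\lambda=\lambda_{\min}(G_{\mathcal S})$. The Cauchy–Schwarz inequality applied to (2) gives $(z^{\mathsf T}y)^2\le\lambda e_{\mathcal S}(y)$ for every reachable $y$. By (7),
$$\beta^{-n}/2\le\sqrt{2\beta nE\lambda},$$
which is (4).

For (6), Markov's inequality shows that $\min_{\mathcal S}e_{\mathcal S}(y)\le2\bar E$ on at least half of the sphere. The same argument then gives $\beta^{-n}/4\le\sqrt{4\beta n\bar E\lambda}$.

### B. A Library

For each unit $y$, let $\mathcal R_y=\{\mathcal S:e_{\mathcal S}(y)\le2\beta E\}$. By Lemma 1, this set has probability at least $\theta=\beta^{-n}/2$. Membership in $\mathcal R_y$ means
$$y^{\mathsf T}(I-G_{\mathcal S}G_{\mathcal S}^\dagger)y\le0\quad\text{and}\quad y^{\mathsf T}G_{\mathcal S}^\dagger y\le2\beta E.$$
These are two linear inequalities in the point $(I-G_{\mathcal S}G_{\mathcal S}^\dagger,\,G_{\mathcal S}^\dagger)\in\mathbb R^{2n^2}$. So the family $\{\mathcal R_y\}$ has Vapnik–Chervonenkis (VC) dimension $O(n^2)$ [15].

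For a family of VC dimension at most $D$, the net theorem [15] states that $O(D\theta^{-1}\log(2/\theta))$ independent samples meet every member of measure at least $\theta$, with probability at least $1/2$. Here this number is $O(n^3\beta^{n+1})$, which proves (5). ∎

## Appendix B: Constructing Systems from Linear Equations

A *program* consists of finitely many scalar variables, finitely many *blocks* (variables in $\mathbb R^m$), and homogeneous linear equations in the scalars and the entries of the blocks. Its *size* is the number of equations. A solution is *$s$-sparse* if every block is $s$-sparse. A *pattern* of order $s$ assigns an $s$-element subset of $[m]$ to each block. The solutions supported on a given pattern form a subspace.

### A. From Programs to Systems

**Lemma 2.** *Consider a program of size $c$ with two disjoint lists of scalars, a target $y\in\mathbb R^d$ and a residual $v$. Let $1\le s,s'<m$, $L\ge1$ and $\Gamma>0$. Assume the following.*

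*(a) Every unit target has an $s$-sparse solution with $\|v\|\le1$.*

*(b) For every collection of at most $L$ patterns of order $s'$, there is a unit target for which all solutions supported on any one of these patterns have $\|v\|^2>\Gamma$.*

*Then, for each $n\ge c+d$, some system with $m$ inputs, $n$ outputs and nilpotent $A$ has $E_s(\infty)\le2$ and $E_{s'}(L)\ge\Gamma$ for all $K\ge N$.*

*Proof.* Let $z$ collect all variables except $v$, and write $y=Tz$. Write the equations as $Hz+H'v=0$, padded with zero rows to make $n-d$ rows.

For each pattern of order $s$, the projection of its solution space onto the variables $(y,v)$ has a linear right inverse on its image. There are finitely many patterns. So there is $\kappa>0$ such that the solutions in (a) can be chosen with $\|z\|\le\kappa$.

Introduce further scalars $\sigma\in\mathbb R^{n-d}$. Give each block its own time step. Give each scalar its own time step as well, at which only the first actuator has any effect. Let the input values be $z/\kappa$, $v$ and $\sigma$, and define the final output to be
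$$\big(Tz,\ \Lambda(Hz+H'v)+\sigma\big),$$
where $\Lambda>0$ is chosen below. If $K_0$ time steps are used, this map is realized by a shift register that stores the last $K_0$ inputs. Its state matrix is nilpotent, $N=mK_0$, and earlier inputs have no effect.

By (a) and homogeneity, a unit output $(y,y')$ is reached with $\sigma=y'$ and energy at most $2\|y\|^2+\|y'\|^2\le2$.

Now fix a collection as in (b), its target $y$, and one of its patterns. Suppose that, for arbitrarily large $\Lambda$, an input of energy at most $\Gamma$ supported on this pattern reaches $(y,0)$. These inputs are bounded and satisfy $\|Hz+H'v\|\le\sqrt\Gamma/\Lambda$. A limit point is a solution with target $y$ and $\|v\|^2\le\Gamma$, contrary to (b).

There are finitely many collections, so one large $\Lambda$ excludes all such inputs. Every schedule of order $s'$ determines a pattern of order $s'$, and hence $E_{s'}(L)\ge\Gamma$. ∎

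### B. Sets Described by Small Programs

Fix $s<m$. Implied constants may depend on $m$ and $s$. A set $\mathcal X\subseteq\mathbb R^p$ has *cost at most $c$* if it is the projection, onto $p$ scalars, of the $s$-sparse solutions of a program of size at most $c$. When several such conditions are imposed on shared scalars, their costs add.

**Lemma 3.** *A union of $J$ subspaces of $\mathbb R^p$ has cost bounded in terms of $J$, $p$ and $s$ only.*

*Proof.* The condition $ab=0$ costs at most $s+1$, because an $s$-sparse block with first $s+1$ entries $(a,b,\dots,b)$ exists exactly when $ab=0$.

Write a vector as $z_1+\dots+z_J$, with $z_j$ in the $j$th subspace. For $j\ne j'$, require each entry of $z_j$ times each entry of $z_{j'}$ to vanish. This says that at most one $z_j$ is nonzero. ∎

For a finite nonempty set $\mathcal D\subset\mathbb R$, put
$$\langle\mathcal D\rangle=\{(\alpha,a\alpha):\alpha\in\mathbb R,\ a\in\mathcal D\},$$
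and define the cost of $\mathcal D$ to be that of $\langle\mathcal D\rangle$. The sumset $\mathcal D+\mathcal D'$ and the product set $\mathcal D\mathcal D'$ each cost at most the sum of the two costs plus one. By Lemma 3, a set with at most three elements costs $O(1)$. Therefore, for any real $p$, the following sets cost $O(j)$:
$$\sum_{l=0}^{j-1}\{0,\pm3^lp\}=p\,\{-Q,\dots,Q\},\qquad Q=\frac{3^j-1}2,\tag{8}$$
$$\mathcal P_j=\{\pm\tfrac18\}\prod_{l=0}^{j-1}\{1,2^{-2^l}\}=\{\pm2^{-i}:3\le i\le2^j+2\}.\tag{9}$$

The next lemma encodes integers at the rate $\beta$ per equation.

**Lemma 4.** *For every large integer $h$, there are an integer $g$ with $\log_\beta g=h+O(\log h)$ and a set $\mathcal D\subset\mathbb Z$ of cost at most $h$ such that*
$$\{-g,\dots,g\}\subseteq\mathcal D\subseteq[-2g,2g].$$

*Proof.* Let $[F\ f_0]$ be a rational $s\times(m+1)$ matrix with all $s\times s$ minors nonzero, such as a Vandermonde matrix. For each $s$-element set $S$, let $w_S$ be the solution of $Fw=f_0$ supported on $S$. The $s$-sparse solutions of $Fz=\alpha f_0$ are exactly the vectors $\alpha w_S$.

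By Cramer's rule, $w_S$ has support exactly $S$. So these $M=\binom ms$ vectors are distinct. Choose a rational vector $f$ such that the numbers $f^{\mathsf T}w_S$ are distinct integers, and call their set $\Phi$.

Take $\ell$ blocks with $Fz_k=\alpha f_0$, and set $t=\sum_k\xi_kf^{\mathsf T}z_k$. This shows that
$$\mathcal D'=\xi_1\Phi+\dots+\xi_\ell\Phi$$
costs at most $s\ell+1$. Let $p$ be a prime larger than the diameter of $\Phi$. We choose $\xi_k\in\{0,\dots,p-1\}$ so that $\mathcal D'$ contains every residue modulo $p$.

Let $X\subseteq\mathbb Z_p$ have density $x>0$, and let $t,\xi$ be independent and uniform in $\mathbb Z_p$. The $M$ variables $t-\xi\varphi$, $\varphi\in\Phi$, are uniform and pairwise independent. Let $Z$ count those that lie in $X$. The expected density of $X+\xi\Phi$ equals $\Pr\{Z>0\}$, and
$$\Pr\{Z>0\}\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=\frac{Mx}{1+(M-1)x},\qquad \Pr\{Z>0\}\ge1-(1-x)^2.$$
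By the first inequality, some $\xi$ divides $1/x-1$ by at least $M$. Starting from $X=\{0\}$, we reach $x\ge1/2$ in $\lceil\log_Mp\rceil$ steps. By the second, some $\xi$ replaces $1-x$ by at most its square. After $O(\log\log p)$ further steps, $1-x<1/p$, so every residue is covered. Thus $s\ell=\log_\beta p+O(\log\log p)$.

Put $R=\ell\max_{\varphi\in\Phi}|\varphi|$, so that $\mathcal D'\subseteq[-Rp,Rp]$. Take the least $Q\ge3R$ of the form in (8), and set
$$\mathcal D=\mathcal D'+p\,\{-Q,\dots,Q\},\qquad g=(Q-R)p.$$
Every integer of modulus at most $g$ differs from an element of $\mathcal D'$ by a multiple of $p$ of modulus at most $Qp$. Also, $(Q+R)p\le2g$. This gives both inclusions.

The cost of $\mathcal D$ is at most $\log_\beta p+O(\log\log p)$, and $p\le g=O(p\log p)$. By Bertrand's postulate, we can choose $p$ with $\log_\beta p=h-c'\log h+O(1)$. A large enough constant $c'$ makes the cost at most $h$. ∎

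## Appendix C: Proof of Theorem 2

Take $g$ and $\mathcal D$ from Lemma 4. In each part, we construct a program whose $s$-sparse solutions project onto a finite union of subspaces in the variables $(y,v)$. The solutions supported on one pattern project onto a subspace of this union. That subspace lies in a single member of the union, by the covering fact recalled in Section I.

### A. One Schedule

Let $y\in\mathbb R^2$ and $v\in\mathbb R$. Impose $(\alpha,t)\in\langle\mathcal D\rangle$, and use Lemma 3 to require
$$(\alpha=y_1,\ gy_2=t+v)\quad\text{or}\quad(\alpha=y_2,\ gy_1=t+v).$$
The size is at most $h+O(1)$. The projection is the union of the planes $gy_2=ay_1+v$ and $gy_1=ay_2+v$, for $a\in\mathcal D$.

For a unit $y$ with $|y_2|\le|y_1|$, let $a$ be an integer nearest to $gy_2/y_1$. Then $|v|\le1/2$. The other case is symmetric, so condition (a) of Lemma 2 holds.

On any one plane, one of the targets $(0,1)$ and $(1,0)$ forces $|v|=g$. So (b) holds with $s'=s$, $L=1$ and $\Gamma=g^2/2$. Taking $h=n-O(1)$ proves (i).

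### B. A Library Below the Threshold

Fix an integer $d\ge2$ with $2/d<\varepsilon$. Constants may now depend on $d$. We build a grid of about $g^d$ targets, each of which needs its own schedule. All other targets are served by schedules that are useless on the grid.

*1) The program:* Let $y=(y_0,\dots,y_d)$, $v\in\mathbb R^d$ and $\delta=g^{1-d}$, and assume $g\ge5$. Let $j$ be the least positive integer with $2^{-2^j-1}\le\delta/d$, so that $j=O(\log h)$. Impose
$$(\alpha,t_i)\in\langle\mathcal D\rangle\quad(i\in[d]),\qquad \tau=\sum_{i=2}^dg^{1-i}t_i,$$
$$\zeta=3\alpha+\tau+\delta v_1,\qquad(\zeta,\zeta')\in\langle\mathcal P_j\rangle.$$
By Lemma 3, at a further cost $O(1)$, we can require at least one of the following:

- for some $i\in[d]$, $\alpha=y_i$ and $y_0=\tau+\delta v_1$;
- for some $i\in[d]$, $\alpha=y_0$ and $gy_i=t_1+\zeta'$;
- $\alpha=y_0$ and $gy_i=t_i+\delta v_i$ for all $i\in[d]$.

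The total size is at most $dh+O(\log h)$. For $a\in\mathcal D^d$, put $\nu=\sum_{i=2}^dg^{1-i}a_i$. The projection onto $(y,v)$ is the union, over $a\in\mathcal D^d$, $\lambda\in\mathcal P_j$ and $i\in[d]$, of the subspaces
$$y_0=\nu y_i+\delta v_1,\tag{10}$$
$$gy_i=\big(a_1+\lambda(3+\nu)\big)y_0+\lambda\delta v_1,\tag{11}$$
$$gy_l=a_ly_0+\delta v_l\quad\text{for all }l\in[d].\tag{12}$$
We always have $|\nu|\le2/(1-1/g)\le5/2$. By expansion in base $g$, every number in $[-1,1]$ is within $\delta$ of some value of $\nu$. Note that $\nu$ does not involve $a_1$.

*2) Every target is cheap:* Let $\|y\|=1$. Entries of $v$ not determined below are set to zero. If $|y_0|<|y_i|$ for some $i$, choose $\nu$ within $\delta$ of $y_0/y_i$. Then (10) holds with $|v_1|\le1$.

Otherwise, $y_0\ne0$, and we can write $gy_i/y_0=b_i+\theta_i$ with $b_i\in\{-g,\dots,g\}$ and $|\theta_i|\le1/2$. If $|\theta_i|\le\delta/d$ for all $i$, then (12) holds with $a=b$ and $\|v\|\le1$.

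In the remaining case, $\delta/d<|\theta_i|\le1/2$ for some $i$. By (9), there is $\lambda\in\mathcal P_j$ with $\theta_i/\lambda\in[2,4]$. Choose $a_1=b_i$ and $\nu$ within $\delta$ of $\theta_i/\lambda-3$. Then (11) holds with $|v_1|\le1$. This proves (a).

*3) Each grid target needs its own pattern:* Consider the targets
$$y^b=(1,b_1/g,\dots,b_d/g),\qquad b\in\mathbb Z^d,\quad|b_i|\le g/4.$$
There are more than $(g/4)^d$ of them, and $\|y^b\|^2\le d$. Substitute $y=y^b$ in (10)–(12).

- In (10), $|\delta v_1|\ge1-\frac52\cdot\frac14=\frac38$.
- In (11), $|\lambda|/2\le|\lambda(3+\nu)|\le11/16$, since $|\lambda|\le1/8$. So $\lambda(3+\nu)$ is at distance at least $|\lambda|/2$ from the integer $b_i-a_1$, and $|\delta v_1|\ge1/2$.
- In (12), $|\delta v_l|\ge1$ for some $l$, unless $a=b$.

Hence each pattern forces $\|v\|\ge3/(8\delta)$ for all grid targets but at most one. After normalizing the targets, (b) holds with $s'=s$ and
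$$L=(g/4)^d,\qquad\Gamma=g^{2(d-1)}/(8d).$$

Choose $h=n/d-O(\log n)$ so that the size plus $d+1$ is at most $n$. Then $L\ge\beta^n/n^{O(1)}$ and $\Gamma\ge\beta^{(2-2/d)n}/n^{O(1)}$. Since $2/d<\varepsilon$, Lemma 2 gives (ii) for large $n$. ∎

## Appendix D: Proof of Theorem 3

The idea is to make every pattern of order $m-1$ confine small groups of variables to dimension at most $m-1$. An expander then turns these local bounds into a global one. We use three known results.

**Fact 1** (Gallager [16, Ch. 2]). There is $\eta>0$ such that, for every large multiple $r$ of 64, some $0/1$ matrix $H$ of size $(3r/64)\times r$ has 64 ones in each row and defines a binary code of minimum distance at least $\eta r$.

Columns that are independent modulo 2 are independent over $\mathbb R$. So every nonzero real solution of $Hw=0$ also has at least $\eta r$ nonzero entries.

**Fact 2** (expanders and the mixing lemma [17]). For every $\theta>0$, there is $\Delta$ such that, for every large even $r$, some graph on $[r]$ of degree at most $\Delta$ has an edge between any two disjoint sets of at least $\theta r$ vertices.

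**Fact 3** (Sauer [18]). If a subset of $\{0,1\}^r$ has more than $\sum_{i\le k}\binom ri$ elements, then its projection onto some $k+1$ coordinates is all of $\{0,1\}^{k+1}$.

Fix $H$ as in Fact 1 and a graph as in Fact 2, with $\theta=\min\{\eta/3,1/5\}$.

### A. The Program

On $\{0,1\}^r$, the map $w\mapsto Hw$ takes at most $65^{3r/64}\le2^{0.3r}$ values. So one fibre has at least $2^{0.7r}$ elements. Since $\sum_{i\le r/10}\binom ri\le2^{0.47r}$, Fact 3 applies to this fibre. Taking differences of its elements, we obtain a set $\mathcal J$ of at least $r/10$ coordinates such that every vector in $\{0,\pm1\}^{\mathcal J}$ extends to some $w\in\{0,\pm1\}^r$ with $Hw=0$.

Put $\ell=\lfloor r/(10m)\rfloor$ and $\delta=\sqrt m\,2^{-\ell}$. Label $m\ell$ coordinates in $\mathcal J$ by pairs $(i,l)\in[m]\times[\ell]$, and define $(Tw)_i=\sum_l2^{-l}w_{(i,l)}$. The program has scalars $w\in\mathbb R^r$ and $y,v\in\mathbb R^m$, with equations
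$$Hw=0,\qquad y=Tw+\delta v.$$

For each ball $\mathcal B$ of radius $2m$ in the graph, add scalars $\mu_\pi$ indexed by $\pi\in\Pi=\{0,\pm1\}^{\mathcal B}$. Add also a block $z^f$ for each map $f:\Pi\to[m]$. Impose
$$w_{\mathcal B}=\sum_{\pi\in\Pi}\mu_\pi\pi,\qquad z^f_i=\sum_{\pi:f(\pi)=i}\mu_\pi\quad(i\in[m]).\tag{13}$$
The balls have size bounded in terms of $m$. So the program has size at most $cr$, where $c$ depends only on $m$.

Given a unit $y$, signed binary expansion gives $w\in\{0,\pm1\}^r$ with $Hw=0$ and $\|y-Tw\|\le\delta$. In each ball, set $\mu_\pi=1$ for $\pi=w_{\mathcal B}$ and $\mu_\pi=0$ otherwise. All blocks are then 1-sparse. Thus condition (a) of Lemma 2 holds with $s=1$.

### B. A Local Dimension Bound

Fix a pattern of order $m-1$, and view all variables as linear functionals on its solution space. Every block has an entry that is the zero functional.

Suppose that, for some ball, $\mu_{\pi_1},\dots,\mu_{\pi_m}$ are linearly independent. Let $\omega$ be the sum of the other $\mu_\pi$ of that ball. Then $\mu_{\pi_j}+\omega\ne0$ for at least one $j\in\{1,2\}$. Define $f(\pi_i)=i$, and $f(\pi)=j$ for all other $\pi$. By (13), no entry of $z^f$ is the zero functional, a contradiction.

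Hence, in each ball of radius $2m$, the coordinates of $w$ span a space of dimension at most $m-1$.

### C. A Global Dimension Bound

Let $\mathcal F_t(i)$ be the span of the coordinates of $w$ within distance $t$ of vertex $i$. Let $j$ be the largest integer in $\{0,\dots,m-1\}$ such that at least $\theta r$ vertices have $\dim\mathcal F_{2j}(i)\ge j$. It exists because $j=0$ qualifies.

By Fact 2, fewer than $\theta r$ vertices are at distance greater than one from this set of vertices. All others have $\dim\mathcal F_{2j+1}(i)\ge j$. Also, fewer than $\theta r$ vertices have $\dim\mathcal F_{2j+2}(i)>j$. This follows from maximality if $j<m-1$, and from the local bound if $j=m-1$.

Call $i$ *good* if $\mathcal F_{2j+1}(i)=\mathcal F_{2j+2}(i)$ and this space has dimension $j$. We have shown that more than $(1-2\theta)r$ vertices are good. Adjacent good vertices $i,i'$ have the same space, because $\mathcal F_{2j+1}(i')\subseteq\mathcal F_{2j+2}(i)$.

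Some connected component of the good vertices has size at least $\theta r$. Otherwise, a union of components would have size in $[\theta r,2\theta r)$. It would have no edge to the other good vertices, which number more than $(1-4\theta)r\ge\theta r$, contrary to Fact 2. By Fact 2 again, fewer than $\theta r$ good vertices lie outside this large component.

Thus more than $(1-3\theta)r$ coordinates of $w$ lie in one space $\mathcal F$ of dimension $j$. If a solution is annihilated by $\mathcal F$, its vector $w$ has fewer than $3\theta r\le\eta r$ nonzero entries. Since $Hw=0$, this forces $w=0$. So $w$ ranges over a space of dimension at most $j\le m-1$, and $Tw$ lies in a hyperplane of $\mathbb R^m$ determined by the pattern.

### D. The Energy Bound

Take at most $L$ patterns of order $m-1$. By (7) and a union bound, some unit $y\in\mathbb R^m$ is at distance greater than $1/(2L\sqrt m)$ from all their hyperplanes. Every solution with this target that is supported on one of the patterns has
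$$\|v\|>\frac1{2L\sqrt m\,\delta}=\frac{2^\ell}{2Lm}.$$
Hence (b) holds with $s'=m-1$, $L=2^{\ell/2}$ and $\Gamma=2^\ell/(4m^2)$.

Let $r$ be the largest multiple of 64 with $cr+m\le n$. Then $\ell$ grows linearly in $n$, and Lemma 2 proves the theorem for a sufficiently small $\gamma>0$. ∎
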